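# The Majority Rule Is Asymptotically Optimal for Many Random Classes in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperdimensional computing (HDC) stores one binary prototype per class. Yan, Wang, Tang and Wong measured the cost of this restriction by the average-case accuracy $\overline{Acc}_{K,d}$. This is the expected agreement, on isotropic data in dimension $d$, between a linear classifier with $K$ uniformly random real prototypes and the best binary one. They gave a formula for $K=2$ and used a pairwise proxy for larger $K$. We study the quantity itself as $K\to\infty$. If $d/\ln K\to\infty$, then $\overline{Acc}_{K,d}=K^{-(7-4\sqrt3)+o(1)}$, so the accuracy tends to zero even though all prototypes are optimized jointly. If $d\ge K$, we determine the accuracy up to a factor $1+o(1)$ and show that the population majority rule attains it. Finally, for $d=\lceil\lambda\ln K\rceil$ with $\lambda$ a large constant, we construct prototypes with a strictly better exponent. In this model, lowering the dimension does improve the exponent, but only once the dimension is logarithmic in $K$.

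**Keywords:** Hyperdimensional computing · Majority rule · Lower bounds

## 1 Introduction

*Hyperdimensional computing* (HDC) classifies an encoded sample by comparing it with one binary hypervector per class. The simplest way to obtain these prototypes is the majority rule, which takes the sign of each class sum. Many systems then retrain the prototypes jointly [1, 2]. How much can such training gain?

Yan et al. [1] proposed a model in which this question is precise. The data are uniform in the unit ball, the true classes are defined by real prototypes, and the learner picks the best binary prototypes with full knowledge of the real ones. For two classes they computed the worst-case accuracy and expressed the average-case accuracy as an expectation, which they simulated. For $K\ge3$ they substituted a *quasi-accuracy*, the mean of the two-class accuracies. They argued that lower dimension gives higher accuracy as long as $d>\log_2K$.

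The true $K$-class problem is harder because the prototypes interact. Only differences between prototypes matter, so the rounding error of one can be offset by changing others. For two classes this strictly beats both rounding and the majority rule (Section 4.1). A lower bound on the error must cover all $2^{Kd}$ joint designs.

Our contributions concern the average-case model of [1] as $K\to\infty$.

- **The exponent.** When $d/\ln K\to\infty$, the optimal accuracy is $K^{-\alpha+o(1)}$ with $\alpha=7-4\sqrt3\approx0.0718$ (Theorem 1). The quasi-accuracy, in contrast, does not depend on $K$.
- **The optimal rule.** When $d\ge K$, we find the leading term of the optimal accuracy. No retraining of the binary prototypes improves on the population majority rule by more than a factor $1+o(1)$ (Theorem 2).
- **The role of dimension.** When $d=\lceil\lambda\ln K\rceil$ for a large constant $\lambda$, the accuracy is at least $K^{-\alpha+0.02/\lambda}$ (Theorem 3). So the hypothesis of Theorem 1 cannot be weakened to $d\ge\lambda\ln K$ for any constant $\lambda$.

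Other related work treats different objectives. Ghane et al. [3] analyze one-bit multiclass classifiers obtained by regularized regression on Gaussian mixtures. Ordentlich and Polyanskiy [4] study the mean squared error of quantized matrix products. Papageorgiou et al. [5] study how many binary hyperplane decisions identify $K$ random classes.

The form of our answer is familiar. The chance that the same sample maximizes both coordinates of a bivariate normal sample is a classical quantity [6, 7]. The exponent $(1-\rho)/(1+\rho)$ also appears in Bogdanov and Mossel's hypercontractive bound for agreeing on random bits [8]. In those problems the correlated pairs are given. Here the learner designs the covariance structure, and the new part is the proof that this freedom does not help.

*Organisation.* Section 2 describes the model. Section 3 states the theorems and derives them from lemmas, which are stated and proved in the Appendix. Section 4 discusses their scope.

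## 2 Background

In [1], the real prototypes $R_1,\dots,R_K$ are independent and uniform on $[0,1]^d$, and the learner chooses $\hat R_i\in\{0,1\}^d$. No decision changes if we pass to $x_i=2R_i-\mathbf 1\in[-1,1]^d$ and $q_i=2\hat R_i-\mathbf 1\in\{\pm1\}^d$. All classes are cones, so we may also replace the uniform point of the ball by $g\sim N(0,I_d)$. We write $\gamma$ for the law of $g$ and set

$$\langle u,v\rangle=\frac{u\cdot v}{d},\qquad \|u\|^2=\langle u,u\rangle,\qquad W(u)=\frac{u\cdot g}{\sqrt d}.$$

Thus $\mathbb E\,W(u)W(v)=\langle u,v\rangle$. The true and predicted classes are

$$C_i=\{W(x_i)>W(x_j)\ \forall j\ne i\},\qquad \hat C_i=\{W(q_i)>W(q_j)\ \forall j\neq i\}.$$

The average-case accuracy of [1] is

$$\overline{Acc}_{K,d}=\mathbb E_x\max_{q}Acc(q),\qquad Acc(q)=\sum_{i=1}^K\gamma(C_i\cap\hat C_i).$$

*Rounding* uses the prototypes $s_i=\operatorname{sgn}(x_i)$. The *population majority rule* uses $q_i^{\rm maj}=\operatorname{sgn}\mathbb E[g\mathbf 1_{C_i}]$, the sign of the class mean.

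**Notation.** Put $k=\ln K$, $\xi_i=\sqrt3\,W(x_i)$ and

$$\rho=\frac{\sqrt3}2,\qquad \kappa=\frac1{1+\rho}=4-2\sqrt3,\qquad \alpha=2\kappa-1=7-4\sqrt3 .$$

The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. Limits are taken as $K\to\infty$ with $d=d(K)$, uniformly over classes and binary prototypes.

**Typical prototypes.** Let $\delta_0=3\sqrt{k/d}$. Let $\mathcal E$ be the event that, for all $i,j$, the numbers $\langle x_i,x_j\rangle$, $\langle s_i,x_j\rangle$ and $\langle s_i,s_j\rangle$ lie within $\delta_0$ of $\frac13\mathbf 1_{i=j}$, $\frac12\mathbf 1_{i=j}$ and $\mathbf 1_{i=j}$ respectively. By Hoeffding's inequality, $\mathcal E$ has probability $1-O(K^{-2})$.

For $d\ge K$, let $\mathcal E'$ be the event that $\mathcal E$ and the following both hold.

- **(E1)** The Gram matrices $(\langle x_i,x_j\rangle)$ and $(\langle s_i,s_j\rangle)$ have operator norm at most a suitable absolute constant.
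- **(E2)** For all $i$ and $t>0$, at most a fraction $t+\delta_0$ of the coordinates of $x_i$ lie in $[-t,t]$.

This event also has probability $1-O(K^{-2})$. For (E1), a $K\times d$ matrix with independent centered entries in $[-1,1]$ has norm $O(\sqrt K+\sqrt d)$ with probability at least $1-2e^{-d}$ [9, Theorem 4.4.5]. For (E2), apply the Dvoretzky–Kiefer–Wolfowitz inequality.

We also use Gaussian concentration: an $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$, and each of its tails about the mean is at most $e^{-t^2/2L^2}$.

## 3 The limit of binary prototypes

### 3.1 Class-accuracy analysis

**Theorem 1.** *If $K\to\infty$ and $d/\ln K\to\infty$, then*

$$\overline{Acc}_{K,d}=K^{-(7-4\sqrt3)+o(1)}.$$

The upper bound comes from the next proposition. Its idea is that $n$ binary prototypes contain only $nd$ bits, so they can be tailored to only $O(n)$ of the $x_i$. We therefore test each successful class against a random subsample of its competitors. Katz and Trevisan [10] used subsampling in a similar way for locally decodable codes.

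**Proposition 1.** *Let $d/\ln K\to\infty$. Fix $\theta\in[1/3,0.51]$ and $\varrho$ with $\sqrt{3\theta/2}<\varrho\le0.9$. With probability $1-O(K^{-2})$, every choice of $q_1,\dots,q_K$ satisfies*

$$\sum_{i:\ \langle q_i,x_i\rangle\le\theta}\gamma(C_i\cap\hat C_i)\le K^{-\frac{1-\varrho}{1+\varrho}+o(1)}.$$

*Proof.* For a binary vector $q$ and a nonempty set $Q$ of binary vectors, let $\mathcal K$ be the convex cone generated by $\{q-q':q'\in Q\}$. Define

$$D(q,Q)=\{W(q)>W(q')\ \forall q'\in Q\},\qquad \chi_{q,Q}(x)=\max\{\langle u,x\rangle:u\in\mathcal K,\ \|u\|\le1\}.$$

Call $x\in[-1,1]^d$ *exceptional for $Q$* if some binary $q$ satisfies

$$\langle q,x\rangle\le\theta,\qquad\gamma(D(q,Q))\ge K^{-2},\qquad\chi_{q,Q}(x)>\varrho\|x\|.$$

By Lemma 6, a uniform $x$ is exceptional for a fixed $Q$ of size at most $K$ with probability at most $e^{-\delta d}$. There are at most $e^{nd}$ sets $Q$ of size $n$. Apply Lemma 4 for each $n\le K$, and put $L=4/\delta$. With probability at least $1-2e^{-d}$, for every such $Q$, at most $L|Q|$ of the $x_i$ are exceptional. Assume this and $\mathcal E$, and fix any $q_1,\dots,q_K$.

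Order the terms of the sum as $y_1\ge y_2\ge\cdots$. By Lemma 2, the terms with $N<4L$ or $y_N<K^{-2}$ contribute at most $K^{-1+o(1)}$ in total. Consider any other $N$, and let $T$ be the set of classes giving the $N$ largest terms. Their prototypes are distinct, since their predicted classes are nonempty.

Put $n=\lfloor N/4L\rfloor$. Choose a uniform $(n+1)$-subset $I\subseteq T$ and a uniform $i\in I$. Let $Q=\{q_j:j\in I\setminus\{i\}\}$ and $D=D(q_i,Q)$.

- For fixed $I$, the $n+1$ possible cones $D$ are disjoint. By Markov's inequality, $\gamma(D)\le4/(n+1)\le16L/N$ with probability at least $3/4$.
- Given $I\setminus\{i\}$, the index $i$ is uniform on at least $N/2$ classes. At most $N/4$ of these are exceptional for $Q$, so $x_i$ is not exceptional with probability at least $1/2$.

Fix an outcome with both properties. Since $\hat C_i\subseteq D$, we have $\gamma(D)\ge K^{-2}$, and hence $\chi_{q_i,Q}(x_i)\le\varrho\|x_i\|$. Lemmas 2 and 5 now give, with $\kappa'=1/(1+\varrho)$,

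$$y_N\le\gamma(C_i\cap D)\le 2(16L/N)^{\kappa'}K^{-\kappa'+o(1)}+O(K^{-1.2}).$$

Summing over $N\le K$ yields $K^{1-2\kappa'+o(1)}+O(K^{-0.2})$. This is the claim, because $2\kappa'-1=(1-\varrho)/(1+\varrho)<0.18$. ∎

*Proof of Theorem 1.* On $\mathcal E$, every binary $q_i$ has $\langle q_i,x_i\rangle\le\langle s_i,x_i\rangle\le\frac12+\delta_0$. Proposition 1, with $\theta\downarrow\frac12$ and $\varrho\downarrow\rho$, gives the upper bound. By Lemma 2, rounding has accuracy at least $K^{1-2\kappa-o(1)}$ on $\mathcal E$. ∎

### 3.2 Optimality of the majority rule

**Theorem 2.** *Let $K\to\infty$ and $d\ge K$, and put*

$$A_K=2\,\Gamma(4-2\sqrt3)^2\;K^{-(7-4\sqrt3)}\,(4\pi\ln K)^{-(2\sqrt3-3)}.$$

*With probability $1-O(K^{-2})$, each of $\max_qAcc(q)$, $Acc(s)$ and $Acc(q^{\rm maj})$ equals $(1+o(1))A_K$. In particular, $\overline{Acc}_{K,d}\sim A_K$.*

*Proof.* Put $M=K^{0.075}$ and $\eta=k^{-2}$. Since $\alpha<0.075$, errors of size $K^{o(1)}/M$ are $o(A_K)$. Let $p_K(\varrho)$ be the probability that, among $K$ independent standard normal pairs of correlation $\varrho$, the same pair is largest in both coordinates. Assume $\mathcal E'$.

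*Rounding and the majority rule.* Apply Lemma 8 with $T=\{1,\dots,K\}$, $q_i=s_i$, $c_i=0$ and $\rho_i=\rho$. Its hypotheses hold by $\mathcal E$ and (E1). Together with Lemma 9 it gives $Acc(s)=p_K(\rho)+o(A_K)\sim A_K$. Lemma 10 then gives $Acc(q^{\rm maj})\sim A_K$.

It remains to bound $Acc(q)$ for an arbitrary $q$.

*Step 1: prototypes far from rounding.* Let $\varepsilon$ be the constant of Lemma 8, and put $t=\varepsilon^2/10$ and $\theta=\frac12-t^2$. Proposition 1 applies with some $\varrho<\rho$. Hence the classes with $\langle q_i,x_i\rangle\le\theta$ contribute $o(A_K)$.

Every other class has $\langle s_i-q_i,x_i\rangle\le t^2+\delta_0$. Each coordinate $l$ where $q_i$ and $s_i$ differ adds $2|x_{il}|/d$ to the left side. By (E2), the fraction of such coordinates is at most $t+\delta_0+(t^2+\delta_0)/2t$. Thus $\|q_i-s_i\|\le\varepsilon$ for large $K$.

*Step 2: shared components.* The operator $u\mapsto\sum_i\langle q_i,u\rangle q_i$ has trace $K$. Let $V$ be the span of its eigenvectors with eigenvalue above $M$, so that $\dim V\le K/M$. Write $q_i=c_i+e_i$ with $c_i\in V$ and $e_i\perp V$. The Gram matrix of the $e_i$ has norm at most $M$. By Lemma 7, all but $K^{1+o(1)}/M$ classes satisfy

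$$\|e_i\|^2\ge2\langle q_i,x_i\rangle-\eta. \tag{1}$$

By Lemma 2, any $K^{1+o(1)}/M$ classes contribute $o(A_K)$. We may therefore restrict to the set $T$ of classes that satisfy (1) and $\langle q_i,x_i\rangle>\theta$, and we may assume $|T|\ge K/M$.

For $i\in T$ we have $\|c_i\|^2=1-\|e_i\|^2\le2t^2+\eta\le\varepsilon^2$. Moreover, by (1) and $\mathcal E$,

$$0\le\rho_i:=\frac{\sqrt3\,\langle q_i,x_i\rangle}{\|e_i\|}\le\sqrt{\tfrac32\langle q_i,x_i\rangle}+O(\eta)\le\rho',$$

where $\rho'=\rho+O(\eta)$ does not depend on $i$ or $q$.

*Step 3: reduction to independent pairs.* Lemma 8 applies. In its notation,

$$\sum_{i\in T}\gamma(C_i\cap\hat C_i)\le\Pr\Big[\arg\max_{i\in T}\big(W(c_i)+\|e_i\|\zeta_i'\big)=\arg\max_{j\le K}\xi'_j\Big]+o(A_K).$$

Realize each $\zeta_i'$ as $(\rho_i/\rho')\zeta_i^*$ plus independent Gaussian noise, where the pairs $(\zeta_j^*,\xi_j')$, $j\le K$, are independent with correlation $\rho'$. The left argmax is then a function of $\zeta^*$ and of randomness independent of $(\zeta^*,\xi')$.

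Given $\zeta^*$, the $\xi_j'$ are independent normal variables with equal variances and means $\rho'\zeta^*_j$. Their most likely maximizer is therefore $\arg\max_j\zeta_j^*$. So the probability above is at most $p_K(\rho')$, which is $(1+o(1))A_K$ by Lemma 9. ∎

### 3.3 Low-dimension prototype design

In logarithmic dimension, a learner can profit from abandoning classes that it is unlikely to classify correctly. Their prototypes then stop competing with the others.

**Theorem 3.** *There is a constant $\lambda_0$ such that, for every fixed $\lambda\ge\lambda_0$ and all sufficiently large $K$,*

$$\overline{Acc}_{K,\lceil\lambda\ln K\rceil}\ \ge\ K^{-(7-4\sqrt3)+0.02/\lambda}.$$

*Proof.* Let $\nu=1/\lambda$, so that $K=e^{\nu d+O(1)}$. Let $U$ be uniform on $[-1,1]$, and put

$$X=\sqrt3\,U,\qquad S=\operatorname{sgn}U,\qquad h(U)=(X+S)^2-\mathbb E(X+S)^2,\qquad v=\mathbb Eh^2.$$

For each class define

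$$a_i=\sqrt3\,\langle g,x_i\rangle,\qquad b_i=\langle g,s_i\rangle,\qquad \tau_i=\frac1d\sum_{l}h(x_{il}).$$

Let $\tau=2\kappa^2v\nu$. The learner sets $q_i=s_i$ if $\tau_i>\tau$, and $q_i=\mathbf 1$ otherwise.

Regard $g$ as the beginning of an infinite Gaussian sequence, and condition on that sequence. The triples $(a_i,b_i,\tau_i)$ are then independent and identically distributed. Almost surely $\langle g,\mathbf 1\rangle\to0$. By the strong law and convexity, almost surely the scaled log-moment generating function of a triple converges everywhere to

$$\Lambda(\sigma,t,y)=\mathbb E_G\ln\mathbb E_U\,e^{G(\sigma X+tS)+yh(U)},\qquad G\sim N(0,1).$$

This function is finite and smooth, since $X$, $S$ and $h$ are bounded. By the Gärtner–Ellis theorem [11, Theorem 2.3.6], a triple obeys the large deviation principle with speed $d$ and rate the Legendre transform $\Lambda^*$.

Let $I_1,I_2,I_3$ be the Legendre transforms of the restrictions of $\Lambda$ to the three axes. For small $\nu$, choose $a,b>0$ such that

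$$I_1(a)=I_2(b)+I_3(\tau)=\nu+\nu^3. \tag{2}$$

Call class $j$ a *rival* if $a_j>a$, or if both $b_j>b$ and $\tau_j>\tau$. Since $S$ and $h(U)$ are independent, (2) and the Chernoff bound show that a class is a rival with probability $o(1/K)$.

Suppose that $a_i>a$, $b_i>b$ and $\tau_i>\tau$, and that no other class is a rival. Then $g\in C_i\cap\hat C_i$ once $\langle g,\mathbf 1\rangle<b$. These events are disjoint for different $i$, and $\Lambda^*$ is continuous near the origin. So, for almost every sequence, the conditional probability of a correct prediction is at least

$$K\,e^{-d\Lambda^*(a,b,\tau)-o(d)}.$$

By Lemma 11, $\Lambda^*(a,b,\tau)\le2\kappa\nu-0.0205\,\nu^2$ for small $\nu$. Hence, for large $K$, the conditional probability exceeds $2K^{-\alpha+0.02\nu}$ on a set of sequences of probability at least $1/2$. Averaging over $g$ completes the proof. ∎

## 4 Discussion

### 4.1 Two classes versus many

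For $K=2$, the accuracy is $1-\arccos(c)/\pi$, where $c$ is the cosine between $R_1-R_2$ and $\hat R_1-\hat R_2$ [1]. The law of large numbers gives the following limits as $d\to\infty$.

| Rule for $K=2$ | Cosine | Accuracy |
|---|---|---|
| Population majority rule | $\sqrt{2/3}$ | 0.804 |
| Rounding | $\sqrt3/2$ | 0.833 |
| Joint: $\hat R_1-\hat R_2$ is the sign of $R_1-R_2$ where its size exceeds $1/4$, and $0$ elsewhere | $3\sqrt6/8$ | 0.871 |

The pairwise proxy thus suggests an accuracy of at least 87% in high dimension, and a clear benefit from joint training. Both suggestions fail for many classes. One prototype can be adjusted to suit a few competitors, but not all of them.

### 4.2 Limitations

The theorems concern the uniform prior and isotropic data of [1]. They do not limit the gain from retraining the *encoder*, which changes the data distribution. They are asymptotic and give no numerical prediction for ten classes. We do not determine the exact exponent when $d=O(\ln K)$, or the leading constant when $\ln K\ll d<K$. We also do not prove that the accuracy is monotone in $d$.

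## 5 Conclusion

In the average-case model of [1], the best binary prototypes have accuracy $K^{-(7-4\sqrt3)+o(1)}$ in every superlogarithmic dimension. For $d\ge K$, the population majority rule is optimal up to a factor $1+o(1)$ as $K\to\infty$. A dimension equal to a large constant times $\ln K$ is better by a power of $K$, which gives a rigorous multiclass form of the advantage of low dimension proposed in [1].

## A Appendix

### A.1 Lemmas for the exponent

Throughout this subsection, $d/k\to\infty$.

**Lemma 1.** *Let $Y_1,\dots,Y_n$, with $2\le n\le K$, be centered and jointly Gaussian with variances $1+o(1)$.*

*(a) If $n\ge K/2$ and the covariances of distinct variables are uniformly $o(1)$, then $\Pr[\max_jY_j<(1-\epsilon)\sqrt{2k}]=o(K^{-3})$ for each fixed $\epsilon\in(0,1)$.*

*(b) If those covariances are at most $1/3$, then the two largest values lie within $\delta\le1$ of each other with probability $O(\delta\sqrt k)$.*

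*Proof.* (a) Normalize the variances. By Slepian's inequality, raising all correlations to a common positive value $\beta=o(1)$ can only increase the probability. Then $Y_j=\sqrt\beta\,G_0+\sqrt{1-\beta}\,G_j$ with independent standard normals. The events $\sqrt\beta\,G_0<-\frac\epsilon3\sqrt{2k}$ and $\max_{j\ge1}G_j<(1-\frac\epsilon3)\sqrt{2k}$ both have probability smaller than every fixed power of $1/K$.

(b) Fix $i$ and write $Y_j=\beta_jY_i+Y_j^\perp$, where $Y^\perp$ is independent of $Y_i$ and $\beta_j\le1/2$. Put $z=\max_{j\ne i}Y_j^\perp/(1-\beta_j)$. Index $i$ wins exactly when $Y_i>z$, and its margin is then at least $(Y_i-z)/2$. The standard normal hazard rate at $u$ is at most $1+u_+$. Hence

$$\Pr[z<Y_i\le z+2\delta]\le O(\delta)\,\mathbb E\big[(1+|Y_i|)\mathbf 1_{\{i\text{ wins}\}}\big].$$

Sum over $i$ and use $\mathbb E\max_i|Y_i|=O(\sqrt k)$. ∎

**Lemma 2.** *There is $u_K=(1-o(1))\sqrt{2k}$ such that, on $\mathcal E$ and for all $i$,*

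$$\gamma\big(C_i\cap\{W(x_i)<u_K\|x_i\|\}\big)\le K^{-3},\qquad\gamma(C_i)=K^{-1+o(1)}.$$

*For rounding, $\gamma(C_i\cap\hat C_i)\ge K^{-2\kappa-o(1)}$ on $\mathcal E$.*

*Proof.* The first claim is Lemma 1(a) for the $\xi_j$, with $\epsilon\to0$ slowly. It implies $\gamma(C_i)\le K^{-1+o(1)}$.

Fix $\epsilon>0$ and let $J=[(1+\epsilon)\sqrt{2k},(1+2\epsilon)\sqrt{2k}]$. The pair $(\xi_i,W(s_i))$ has variances $1+o(1)$ and correlation $\rho+o(1)$. It therefore lies in $J^2$ with probability at least $K^{-2\kappa-O(\epsilon)}$.

Given any such value of the pair, the variables $\xi_j$ and $W(s_j)$ with $j\ne i$ have means $o(\sqrt k)$ and variances at most $1+o(1)$. By a union bound, they all lie below $J$ with probability $1-o(1)$. This proves the last claim. Conditioning on $\xi_i\in J$ alone gives $\gamma(C_i)\ge K^{-1-O(\epsilon)}$ in the same way. ∎

The next inequality is the source of the constant $\rho$. It shows that subtracting a fixed center $c$ from a binary vector cannot noticeably improve its alignment with a random $x$.

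**Lemma 3.** *Let $\Psi(c,x)=\min_{q\in\{\pm1\}^d}\big(\|q-c\|^2-2\langle q,x\rangle\big)$. For fixed $c\in\mathbb R^d$, $\eta>0$ and uniform $x\in[-1,1]^d$,*

$$\Pr[\Psi(c,x)<-\eta]\le e^{-\eta^2d/8}.$$

*Proof.* Minimizing coordinatewise gives $\Psi=\frac1d\sum_l(1+c_l^2-2|c_l+x_l|)$. The mean of $|c_l+x_l|$ is $(1+c_l^2)/2$ if $|c_l|\le1$, and $|c_l|$ otherwise. So each summand has nonnegative mean and ranges over an interval of length at most $4$. Apply Hoeffding's inequality. ∎

**Lemma 4.** *Consider a fixed family of at most $e^{Hd}$ subsets of $[-1,1]^d$, each of probability at most $e^{-\delta d}$, where $H\ge1$ and $\delta d\ge2k$. With probability at least $1-e^{-Hd}$, each set contains at most $4H/\delta$ of the $x_i$.*

*Proof.* With $n=\lceil4H/\delta\rceil$, the union bound gives failure probability at most $e^{Hd}(Ke^{-\delta d})^n\le e^{-Hd}$. ∎

**Lemma 5.** *Let $D=D(q,Q)$, $\|x\|=1$ and $\chi_{q,Q}(x)\le\varrho$, where $0<\varrho<1$. For $u>0$,*

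$$\gamma(D\cap\{W(x)\ge u\})\le2\big(\gamma(D)\,\bar\Phi(u)\big)^{1/(1+\varrho)}+\bar\Phi(u/\varrho).$$

*Proof.* Write $x=y+z$, where $y$ is the projection of $x$ onto the cone $\mathcal K$. Then $\|y\|=\chi_{q,Q}(x)\le\varrho$, $y\perp z$, and $\langle z,q-q'\rangle\le0$ for all $q'\in Q$. In particular $z\ne0$, and moving $g$ in direction $-z$ preserves membership in $D$.

Let $g'$ be the projection of $g$ onto $z^\perp$, and let $D'=\{g'\in D\}$. Then

$$D\cap\{W(z)\ge0\}\subseteq D',\qquad D'\cap\{W(z)\le0\}\subseteq D.$$

Since $g'$ is independent of $W(z)$, the second inclusion gives $\gamma(D')\le2\gamma(D)$.

If $W(x)\ge u$ and $W(z)<0$, then $W(y)\ge u$. This has probability at most $\bar\Phi(u/\varrho)$. It remains to bound $\gamma(D'\cap\{W(x)\ge u\})$. If $y=0$, the two events are independent and the claim follows.

Otherwise put $\zeta=W(y)/\|y\|$ and $f(\zeta)=\gamma(D'\mid\zeta)\in[0,1]$. The probability in question equals $\mathbb E[f(\zeta)\mathbf 1_{W(x)\ge u}]$, and $(\zeta,W(x))$ has correlation $\|y\|\le\varrho$. Gaussian hypercontractivity [12, Chapter 11] states that $\mathbb E[f_1f_2]\le\|f_1\|_{1+\varrho}\|f_2\|_{1+\varrho}$ for functions of the two coordinates of such a standard normal pair. This gives the bound $(\gamma(D')\bar\Phi(u))^{1/(1+\varrho)}$. ∎

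**Lemma 6.** *For $\theta$ and $\varrho$ as in Proposition 1, there is $\delta\in(0,1]$ with the following property for large $K$. For every fixed $Q$ with $1\le|Q|\le K$, a uniform $x$ is exceptional for $Q$ with probability at most $e^{-\delta d}$.*

*Proof.* Choose an absolute constant $\epsilon_0>0$ such that Hamming balls of radius $4\epsilon_0^2d$ have at most $e^{d/80}$ points. Let $\eta\le\min(\epsilon_0,1/12)$ be a constant, to be chosen small in terms of $\theta$ and $\varrho$.

Let $\mathcal N$ consist of all averages of $\lceil\eta^{-2}\rceil$ elements of $Q$, with repetitions allowed. Then $|\mathcal N|=e^{o(d)}$. By Maurey's sampling argument, $\mathcal N$ is an $\eta$-net of $\operatorname{conv}Q$: a random such average with mean $c$ has expected squared distance at most $\eta^2$ from $c$.

Outside probability $e^{-\Omega(d)}$ we have $\|x\|^2\ge\frac13-\eta$, and hence $\varrho\|x\|>1/4$. We treat two kinds of $q$ separately.

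*Case 1: $q$ is at distance more than $\epsilon_0$ from $\operatorname{conv}Q$.* By Lemma 3 and Hoeffding's inequality, outside probability $e^{-\Omega(d)}$ all $c\in\mathcal N$ satisfy $\Psi(c,x)\ge-\eta$ and $\langle c,x\rangle\ge-\eta$. Then, for all $c\in\operatorname{conv}Q$ and all binary $q$,

$$2\langle q,x\rangle\le\|q-c\|^2+5\eta,\qquad\langle c,x\rangle\ge-2\eta .$$

If also $\langle q,x\rangle\le\theta$, then $\langle q,x\rangle$ is at most the geometric mean of its two upper bounds. Therefore

$$\langle q-c,x\rangle\le\sqrt{\theta/2}\,\|q-c\|+O(\sqrt\eta)\le\Big(\sqrt{\theta/2}+O(\sqrt\eta/\epsilon_0)\Big)\|q-c\|.$$

Since $\sqrt{\theta/2}<\varrho/\sqrt3$, the right side is at most $\varrho\|x\|\|q-c\|$ for small $\eta$. Every element of $\mathcal K$ is a nonnegative multiple of some $q-c$. Thus $\chi_{q,Q}(x)\le\varrho\|x\|$.

*Case 2: $q$ is within $\epsilon_0$ of $\operatorname{conv}Q$.* Then $q$ differs from $\operatorname{sgn}(c)$ in at most $4\epsilon_0^2d$ coordinates for some $c\in\mathcal N$, where we set $\operatorname{sgn}0=1$. There are at most $e^{d/80+o(d)}$ such $q$. Fix one with $\gamma(D(q,Q))\ge K^{-2}$, and write $\chi=\chi_{q,Q}$.

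The function $\chi$ is convex, positively homogeneous and $d^{-1/2}$-Lipschitz in the Euclidean norm. It vanishes on $-D(q,Q)$. Concentration gives $K^{-2}\le\exp(-d(\mathbb E\chi(g))^2/2)$, so $\mathbb E\chi(g)\le2\sqrt{k/d}$.

A uniform $x$ is the conditional mean of a uniform sign vector, by unbiased random rounding. A uniform sign vector is the conditional mean of $\sqrt{\pi/2}\,g$ given its signs. By Jensen's inequality, $\mathbb E\chi(x)\le\sqrt{\pi/2}\,\mathbb E\chi(g)=o(1)$.

Finally, $x$ has the law of $(2\Phi(g_l)-1)_l$, which is a $1$-Lipschitz image of $g$. Concentration gives $\Pr[\chi(x)>1/4]\le e^{-d/40}$ for large $K$. A union bound over $q$ finishes the proof. ∎

### A.2 Lemmas for the leading term

Throughout this subsection, $d\ge K$, $M=K^{0.075}$ and $\eta=k^{-2}$.

**Lemma 7.** *With probability at least $1-e^{-d}$, the following holds for every subspace $V$ with $\dim V\le K/M$. For all but $O(k^5K/M)$ indices $i$, we have $\Psi(c,x_i)\ge-\eta$ for all $c\in V$ with $\|c\|\le1$.*

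*Proof.* Enlarge $V$ to dimension $n=\lfloor K/M\rfloor$. Write $c=\sum_{l\le n}w_lb_l$ in an orthonormal basis of $V$. Round each $b_l$ to a fixed $\eta/(40n)$-net of the unit sphere, and each $w_l$ to such a net of $[-1,1]$. This moves $c$ by at most $\eta/20$, so it changes $\Psi$ by at most $\eta/2$.

There are $e^{O(nkd)}$ rounded bases, and each yields $e^{O(nk)}$ rounded vectors $c'$. Fix a rounded basis. By Lemma 3, the set of $x$ with $\Psi(c',x)<-\eta/2$ for some $c'$ has probability at most $e^{O(nk)-\eta^2d/32}\le e^{-\eta^2d/64}$. Apply Lemma 4 with $H=O(nk)$ and $\delta=\eta^2/64$. ∎

The next proof combines softmax interpolation [13] with the observation behind Berman's comparison method [14]: a covariance matters only when both of its variables are near the maximum.

**Lemma 8.** *There is an absolute constant $\varepsilon\in(0,0.1)$ with the following property on $\mathcal E'$. Let $|T|\ge K/M$. Suppose that for $i,j\in T$ the binary prototypes satisfy*

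$$\|q_i-s_i\|\le\varepsilon,\qquad q_i=c_i+e_i,\qquad\langle c_i,e_j\rangle=0,\qquad\|c_i\|\le\varepsilon,$$

*and that the Gram matrix of the $e_i$ has norm at most $M$. Let $(\zeta_j',\xi_j')$, $j\le K$, be independent standard normal pairs, independent of $g$. Suppose that their correlations $\rho_j$ satisfy $\big|\rho_i\|e_i\|-\sqrt3\langle q_i,x_i\rangle\big|\le K^{-0.4}$ for $i\in T$. Put $Z_i=W(q_i)$ and $Z_i'=W(c_i)+\|e_i\|\zeta_i'$. Then*

$$\Pr\Big[\arg\max_{i\in T}Z_i=\arg\max_{j\le K}\xi_j\Big]=\Pr\Big[\arg\max_{i\in T}Z'_i=\arg\max_{j\le K}\xi'_j\Big]+O(k^{3/2}/M).$$

*Proof.* Each of $(Z,\xi)$ and $(Z',\xi')$ consists of two blocks, of sizes $|T|$ and $K$. Each coordinate carries a class label. In both vectors, variances are $1+o(1)$ and covariances between different labels are at most $3\varepsilon$ in absolute value.

Let $\Delta$ be the difference of the two covariance matrices. Its entries with equal labels are $O(K^{-0.4})$. Its first diagonal block is the off-diagonal part of the Gram matrix of the $e_i$, which has squared Frobenius norm at most $KM$. By (E1), the other blocks have squared Frobenius norm $O(K)$. Hence $\|\Delta\|_F=O(\sqrt{KM})$.

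*Smoothing.* Define

$$w_i=\frac{e^{MZ_i}}{\sum_{j\in T}e^{MZ_j}},\qquad\omega_i=\frac{e^{M\xi_i}}{\sum_{j\le K}e^{M\xi_j}},\qquad F(Z,\xi)=\sum_{i\in T}w_i\omega_i .$$

If both winning margins exceed $2k/M$, then $F$ is within $2/K$ of the indicator that the winners agree. By Lemma 1(b), replacing that indicator by $F$ costs $O(k^{3/2}/M)$ in either model.

We have $\partial F/\partial Z_i=Mw_i(\omega_i-F)$ and $\partial F/\partial\xi_i=M\omega_i(w_i-F)$, where $w_i=0$ for $i\notin T$. Differentiating again gives two facts.

- The second derivatives with equal labels have absolute sum $O(M^2)$.
- A second derivative with different labels is at most $2M^2$ times the product of the two corresponding weights, in absolute value.

For $0\le t\le1$, let $Y^t$ be the centered Gaussian vector whose covariance is $t$ times that of $(Z,\xi)$ plus $1-t$ times that of $(Z',\xi')$. Gaussian integration by parts gives

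$$\frac d{dt}\,\mathbb EF(Y^t)=\frac12\sum_{a,b}\Delta_{ab}\,\mathbb E\,\partial_a\partial_bF(Y^t). \tag{3}$$

Equal labels contribute $O(M^2K^{-0.4})=O(1/M)$.

*The maxima are large.* Consider a block of $Y^t$ of size $n$, and put $u_n=\sqrt{2\ln(n/M)}\ge\sqrt{1.7k}$. In law, the block is a sum $B+B'$ of centered Gaussian vectors with the following properties. The coordinates of $B'$ have variance at most $\varepsilon^2$, those of $B$ have variance at least $1-\varepsilon^2$, and the covariance of $B$ has norm at most $M$. For the first block take $B'=(W(c_i))$, and for the second take $B'=0$.

The Euclidean norm $f$ of $(B-(1-\varepsilon)u_n)_+$ is a $\sqrt M$-Lipschitz function of a standard Gaussian vector. Also,

$$\mathbb Ef^2\ge n\,(M/n)^{\frac{1-\varepsilon}{1+\varepsilon}+o(1)}\ge MK^{\varepsilon}.$$

Thus $(\mathbb Ef)^2\ge M(K^\varepsilon-1)$ and $\Pr[f=0]\le e^{-(K^\varepsilon-1)/2}$. In addition, $\max_i|B'_i|\le3\varepsilon u_n$ outside probability $O(K^{-3})$. So, outside probability $O(K^{-3})$, the block maximum is at least $(1-4\varepsilon)u_n$. In that case every coordinate below $(1-5\varepsilon)u_n$ has weight at most $e^{-M\varepsilon u_n}$.

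*Different labels.* Take two coordinates with different labels, from blocks of sizes $n$ and $n'$. Their covariance matrix has norm at most $1+3\varepsilon+o(1)$. The expected product of their weights is therefore at most

$$e^{-(1-O(\varepsilon))(u_n^2+u_{n'}^2)/2}+O(K^{-3})\le\frac{M^2}{nn'}K^{O(\varepsilon)}.$$

By Cauchy–Schwarz, the entries of $\Delta$ in this pair of blocks have absolute sum $O(\sqrt{nn'KM})$. Since $n,n'\ge K/M$, their contribution to (3) is at most

$$M^{11/2}K^{-1/2+O(\varepsilon)}=K^{-0.0875+O(\varepsilon)}.$$

This is at most $1/M$ for small $\varepsilon$. Integrating (3) completes the proof. ∎

The following asymptotic is classical (see [6, 7]). We include a proof because we need it for a varying correlation.

**Lemma 9.** *If $\varrho=\rho+o(1/k)$, then $p_K(\varrho)\sim A_K$.*

*Proof.* Let $\varphi_\varrho$ and $\Phi_\varrho$ be the bivariate normal density and distribution function. Then $p_K(\varrho)=K\iint\varphi_\varrho\,\Phi_\varrho^{K-1}$. Put $\kappa'=1/(1+\varrho)$, define $u$ by $\bar\Phi(u)=1/K$, and write the integration point as $(u+y/u,\,u+z/u)$.

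The ratio of $\varphi_\varrho$ at this point to $\varphi_\varrho(u,u)$ is at most $e^{-\kappa'(y+z)}$ and tends to $e^{-\kappa(y+z)}$. The probability of exceeding both coordinates is $o(1/K)$, so $\Phi_\varrho^{K-1}\to\exp(-e^{-y}-e^{-z})$.

For domination, $\Phi_\varrho$ is at most the geometric mean of its marginals. The function $y\mapsto\frac{K-1}2\ln\Phi(u+y/u)$ is concave, nonpositive, and tends to $-e^{-y}/2$. Comparing its values at $-2$ and $-1$ shows that it is at most $\min(0,y+2)$ for large $K$. Dominated convergence now gives

$$p_K(\varrho)\sim\frac K{u^2}\cdot\frac{e^{-\kappa'u^2}}{2\pi\sqrt{1-\rho^2}}\cdot\Gamma(\kappa)^2 .$$

Finally use $e^{-u^2}\sim2\pi u^2/K^2$, $u^2\sim2k$, $\sqrt{1-\rho^2}=\frac12$ and $(\kappa'-\kappa)k\to0$. ∎

**Lemma 10.** *On $\mathcal E'$, $|Acc(q^{\rm maj})-Acc(s)|\le K^{-1/6+o(1)}$.*

*Proof.* The divergence theorem on the cone $C_i$ gives

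$$\sqrt d\;\mathbb E[g\mathbf 1_{C_i}]=\sum_{j\ne i}\mu_j(x_i-x_j),\qquad\mu_j=\frac{\Pr[\xi_i\ge\xi_l\ \forall l\mid\xi_i=\xi_j]}{\sqrt{2\pi}\,\|x_i-x_j\|}.$$

Given $\xi_i=\xi_j$, the variable $\xi_i$ is centered with variance $\frac12+o(1)$. The other $K-2$ variables still satisfy the hypotheses of Lemma 1(a). Hence $\mu_j\le K^{-2+o(1)}$.

Taking the inner product with $x_i$ gives $\sum_j\mu_j\ge\mathbb E[W(x_i)\mathbf 1_{C_i}]$. By Lemma 2 this is at least $K^{-1-o(1)}$, since the set of measure $K^{-3}$ there contributes $O(K^{-3/2})$ by Cauchy–Schwarz.

Therefore $q_i^{\rm maj}=\operatorname{sgn}(x_i-\bar x_i)$, where $\bar x_i$ is a convex combination of the $x_j$ with weights at most $K^{-1+o(1)}$. By (E1), $\|\bar x_i\|^2\le K^{-1+o(1)}$.

The vectors $q_i^{\rm maj}$ and $s_i$ can differ at coordinate $l$ only if $|x_{il}|\le K^{-1/3}$ or $|\bar x_{il}|\ge K^{-1/3}$. By (E2) and Markov's inequality, $\|q^{\rm maj}_i-s_i\|^2\le K^{-1/3+o(1)}$. Outside probability $O(K^{-3})$, all scores of the two classifiers thus differ by at most $K^{-1/6+o(1)}$. Apply Lemma 1(b) to the $W(s_i)$. ∎

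### A.3 The rate in logarithmic dimension

**Lemma 11.** *In the notation of the proof of Theorem 3, as $\nu\to0$,*

$$\Lambda^*(a,b,\tau)=2\kappa\nu-\alpha\kappa^4v\,\nu^2+O(\nu^3),\qquad\alpha\kappa^4v=0.0209\ldots$$

*Proof.* Write $c_4$ for the fourth cumulant. Since $|X+S|=1+\sqrt3|U|$, direct integration gives

$$c_4(X)=-\tfrac65,\qquad c_4(S)=-2,\qquad c_4(X+S)=-\tfrac{61}5-7\sqrt3,\qquad v=\tfrac95+\sqrt3 .$$

Using $\kappa^{-3}=(26+15\sqrt3)/8$, we obtain

$$\kappa\big(c_4(X)+c_4(S)\big)-\kappa^4c_4(X+S)=\kappa^4v. \tag{4}$$

Put $Y=\sigma X+tS$. The function $\Lambda$ is even in $(\sigma,t)$, and $\mathbb EG^4=3$. For $\sigma,t=O(\sqrt\nu)$ and $y=O(\nu)$, the cumulant expansion gives

$$\Lambda=\tfrac12\mathbb EY^2+\tfrac18c_4(Y)+\tfrac12y\,\mathbb E[Y^2h]+\tfrac12vy^2+O(\nu^3). \tag{5}$$

It follows that $I_1(a)=a^2/2-c_4(X)a^4/8+O(\nu^3)$, and similarly for $I_2(b)$ with $S$ in place of $X$. Also $I_3(\tau)=\tau^2/2v+O(\nu^3)=2\kappa^4v\nu^2+O(\nu^3)$. Solving (2) yields

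$$\frac{a^2}2=\nu+\frac{c_4(X)}2\nu^2+O(\nu^3),\qquad\frac{b^2}2=\nu+\frac{c_4(S)}2\nu^2-2\kappa^4v\nu^2+O(\nu^3). \tag{6}$$

The Hessian of $\Lambda$ at the origin is positive definite. So $\nabla\Lambda=(a,b,\tau)$ has a solution near the origin, and $\Lambda^*$ is smooth there. The solution satisfies $\sigma,t=\kappa\sqrt{2\nu}+O(\nu^{3/2})$ and $vy=\tau-\kappa^2v\nu+O(\nu^2)$. Evaluating $\sigma a+tb+y\tau-\Lambda$ at this point with (5) gives

$$\Lambda^*(a,b,\tau)=\kappa\,\frac{a^2+b^2}2+\frac{\rho(a-b)^2}{2(1-\rho^2)}-\frac{\kappa^4c_4(X+S)}2\nu^2+\frac{(\tau-\kappa^2v\nu)^2}{2v}+O(\nu^3).$$

Here $(a-b)^2=O(\nu^3)$. By (4) and (6), the linear term is $2\kappa\nu$, and the coefficient of $\nu^2$ is

$$\kappa^4v\big(\tfrac12-2\kappa+\tfrac12\big)=-\alpha\kappa^4v.\qquad∎$$
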